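\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathrm{E}}
\newcommand{\thit}{t_{\mathrm{hit}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\alg}{\textsc{Push-Solve}}

\title{A Short Proof of the Hitting-Time Bound for\\ Distributed One-Sink Laplacian Solving}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Gillani and Bagchi (2019) says that a one-sink Laplacian system $Lx=b$ can be solved approximately in a number of rounds governed by the worst-case hitting time $\thit$, when each node sends one $O(\log n)$-bit message per round. We prove it with a different solver, whose analysis is one induction on second moments and needs no queueing theory. On any connected weighted graph, with probability at least $1-1/n$, the solver stops within $O(\thit\log(2+d_{\max}/\lambda_2^L)+1/(\kappa\epsilon))$ rounds, which is within their bound. It has relative error $\epsilon$ wherever $x_id_i>\kappa B/n^c$, where $B$ is the total supply and $c$ is any constant. The nodes are given $n$ and the four global parameters that the original solver gives them. The guarantee covers every coordinate treated by the original argument, and it implies the guarantee as originally worded when $B$ is polynomially bounded. With no bound on $B$, we show that no algorithm meets that wording.
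\end{abstract}

\section{Introduction}

Electrical flows, effective resistances and many statistics of random walks are obtained by solving a linear system in a graph Laplacian. Since the work of Spielman and Teng~\cite{ST}, a single machine can do this in nearly linear time. When the graph is itself the communication network, one would like each node to find its own coordinate of the solution from short messages and simple arithmetic.

Gillani and Bagchi~\cite{GB} studied this problem in a model where a node may address only one neighbor per round. They read the solution off the stationary occupancy probabilities of a queueing network. Their argument uses an ergodicity theorem from a companion paper~\cite{BGV}, a lower bound on the critical arrival rate, a search for a stable rate, a mixing bound from coupling and Little's law, a concentration bound, and a separate treatment of unstable rates. We reach their running time without any of these steps.

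\subsection{Our Approach}

The damped Jacobi iteration $y\leftarrow y+\alpha D^{-1}(b-Ly)$ converges fast enough, but each step makes every node contact all its neighbors. We therefore exchange values with all neighbors only once in $\Theta(n)$ rounds, and call the exchanged vector a \emph{snapshot}. In between, a node sends only its change since the snapshot, and only to one random neighbor. In expectation, such a round is exactly a Jacobi step.

We measure the random error by its largest second moment in any fixed direction. In direction $f$, the Jacobi step gains an amount proportional to $\alpha f^TLf$, and the random choices lose an amount proportional to $\alpha^2f^TLf$. For a small constant $\alpha$ the gain wins, whatever the degrees are. This calculation is Lemma~\ref{lem:phase}, and the rest of the proof sets parameters.

\subsection{Our Model}

Let $G=(V,E,w)$ be a connected undirected graph on $V=\{1,\dots,n\}$, $n\ge2$, with positive real weights. Put $d_u=\sum_v w_{uv}$, $d_{\max}=\max_u d_u$ and $W=\sum_u d_u$. The Laplacian is $L=D-A$, where $D=\mathrm{diag}(d_u)$ and $A=(w_{uv})$. Its second smallest eigenvalue is $\lambda_2^L$. The natural random walk has transition matrix $D^{-1}A$. We write $H(u,v)$ for its expected time to reach $v$ from $u$, and $\thit=\max_{u,v}H(u,v)$.

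\begin{definition}[GP-CONGEST model~\cite{GB}]
All nodes start together and work in synchronous rounds. In a round, a node may send one $O(\log n)$-bit message to one neighbor, receive the messages addressed to it, and do bounded local computation. The running time is $d_{\max}$ times the number of rounds.
\end{definition}

Node $u$ knows $b_u$ and the weights of its edges. Local arithmetic is exact, and we use $O(1)$ operations per incident edge per round. A vector $b$ is \emph{one-sink} if $b_i\ge0$ for $i<n$ and $b_n=-B$, where $B=\sum_{i<n}b_i>0$. The solver of~\cite{GB} begins by giving $\kappa,\epsilon,W$ and $B$ to all nodes. We assume that the nodes know these four numbers and $n$. They need no knowledge of $\thit$ or $\lambda_2^L$.

\subsection{Our Results}

\begin{theorem}[Distributed Laplacian Solver]\label{thm:main}
Fix an integer $c\ge0$. There is a randomized algorithm in the model above with the following property. Let $b$ be one-sink, let $x$ solve $Lx=b$ with $x_n=0$, and let $\kappa\in(0,1)$ and $\epsilon\in(0,1/2)$. With probability at least $1-1/n$, the algorithm stops in time
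\begin{equation}\label{eq:ours}
O\left(d_{\max}\left(\thit\log\Bigl(2+\frac{d_{\max}}{\lambda_2^L}\Bigr)+\frac1{\kappa\epsilon}\right)\right)
\end{equation}
with a vector $\hat x$ such that (i) node $i$ holds $\hat x_i$, (ii) $\hat x_i>0$ for $i<n$ and $\hat x_n=0$, and (iii) $|\hat x_i-x_i|\le\epsilon x_i$ whenever $x_id_i>\kappa B/n^c$. The implied constants depend only on $c$.

In particular, if $B\le n^c$, the error bound holds whenever $x_id_i>\kappa(1+\epsilon)$.
\end{theorem}

Theorem~1 of~\cite{GB} states the same three properties, with threshold $\kappa(1+\epsilon)$, in time
\begin{equation}\label{eq:theirs}
O\left(d_{\max}\left(\thit\log\epsilon^{-1}+\frac{\log n}{\kappa^2\epsilon^2}\right)\log\frac{d_{\max}}{\lambda_2^L}\right).
\end{equation}
As its proof makes clear, that is also a high-probability statement. The last logarithm, which is negative on a complete graph, stands for the factor $\log(16d_{\max}/(3\lambda_2^L))$ derived there. This has the same order as our logarithm, so \eqref{eq:ours} is within \eqref{eq:theirs}.

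The threshold needs a comment, because the condition $x_id_i>\kappa(1+\epsilon)$ is not invariant under scaling $b$. The solver of~\cite{GB} divides $b$ by $B$, and its analysis concerns the nodes with $\beta x_id_i/B>\kappa(1+\epsilon)$ for a rate $\beta\le1/2$. Theorem~\ref{thm:main} covers all these nodes for every $B$, already with $c=0$. We obtain the unscaled condition when $B$ is polynomially bounded, as it is when $b$ consists of $O(\log n)$-bit integers. We do not claim it for larger $B$, and Proposition~\ref{prop:scale} shows that some bound on $B$ is necessary.

We deduce Theorem~\ref{thm:main} from a result that allows any number of sinks. Let $0=\gamma_1<\gamma_2\le\dots\le\gamma_n\le2$ be the eigenvalues of $D^{-1}L$, and let $\tau=1/\gamma_2$ be the relaxation time. We write $|\cdot|_1$ and $|\cdot|_2$ for the usual vector norms.

\begin{theorem}[Polynomially Bounded Systems]\label{thm:poly}
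Fix an integer $a\ge1$, and let the nodes know $n$ and $N=n^a$. Suppose that $\sum_ub_u=0$ and
\begin{equation}\label{eq:N}
d_{\max}\le N,\qquad \lambda_2^L\ge 1/N,\qquad |b|_1\le N.
\end{equation}
Let $x$ solve $Lx=b$ with $x_n=0$. With probability at least $1-1/n$, the GP-CONGEST algorithm \alg{} stops within $O((n+\tau)\log(2+\tau))$ rounds, and each node $u$ then knows $x_u$ up to an additive error $N^{-2}$. The implied constants depend only on $a$.
\end{theorem}

\subsection{Paper Organization}

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:process} collects elementary facts and defines the random process. Section~\ref{sec:solver} presents the solver and proves Theorem~\ref{thm:poly}. Section~\ref{sec:ext} deduces Theorem~\ref{thm:main}, and Section~\ref{sec:conc} concludes.

\section{Related Work}\label{sec:related}

The closest work is~\cite{GB}, whose model and problem we adopt. We prove that a solver with their guarantees exists, but we do not analyze their queueing solver, for the following reason. Take an unweighted graph in which a hub with $k$ leaves is joined to the sink by a path of $k$ edges, and make the hub the only source. At a stable rate $\beta$ its occupancy probability is $\beta k(k+1)$, so $\beta<k^{-2}$. Since $\thit=O(k^2)$, the sampling window of \cite[Lemma~2]{GB} has $O(k^2)$ rounds for fixed $\kappa$ and $\epsilon$. With probability bounded away from zero, no packet is generated in that window. So that lemma does not hold with high probability. Its proof treats centered occupancy counts as a martingale, which they need not be.

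Becchetti, Bonifaci and Natale~\cite{BBN} analyzed distributed Jacobi iteration and a token diffusion for electrical flows. In both, a node may address all its neighbors in one round. The same is true of the much more elaborate CONGEST solvers of Forster et al.~\cite{FGL} and Anagnostides et al.~\cite{ALH}. Zouzias and Freris~\cite{ZF} gave a gossip solver based on the Kaczmarz method. Weare and Webber~\cite{WW} studied a centralized Richardson iteration with unbiased random sparsification.

The ingredients of our solver are known. Passing a share of one's mass to a random neighbor is the push-sum step of Kempe, Dobra and Gehrke~\cite{KDG}, whose second moments were studied by Gerencs\'er and Kornyik~\cite{GK}. Computing a residual exactly and sampling only the correction is the idea of Halton's sequential Monte Carlo method~\cite{Hal} and of the SVRG method of Johnson and Zhang~\cite{JZ}. SVRG was combined with unbiased rounding in~\cite{AGL,DLZ}. Bounding a second-moment matrix by a multiple of the identity is a device from the analysis of stochastic gradient descent; see Jain et al.~\cite[Lemma~5]{JKK}. What we add is the observation that, in the degree-weighted inner product, this bound controls the push step on every weighted graph with no loss depending on the degrees.

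\section{Laplacian Systems and a Random Transfer Process}\label{sec:process}

We first relate the parameters of the graph to one another. We then define one step of the process and compute its first two moments.

\subsection{Laplacian Systems}

Write $\ip fg=\sum_ud_uf_ug_u$ and $\|f\|^2=\ip ff$. The matrix $D^{-1}L$ is self-adjoint for this inner product, and $\ip f{D^{-1}Lf}=f^TLf=\frac12\sum_{u,v}w_{uv}(f_u-f_v)^2$. Expanding in its eigenvectors gives
\begin{align}
f^TLf&\ge\|f\|^2/\tau &&\text{if }\ip f\one=0,\label{eq:gap}\\
\|f-\alpha D^{-1}Lf\|^2&\le\|f\|^2-\alpha f^TLf &&\text{if }0\le\alpha\le1/2.\label{eq:jacobi}
\end{align}
The second line holds because $(1-t)^2\le1-t$ for $t=\alpha\gamma_j\in[0,1]$.

We use two textbook identities~\cite[Chapter~3]{AF}. The eigentime identity says that $\sum_v(d_v/W)H(u,v)=\sum_{j\ge2}1/\gamma_j$ for every $u$. The commute-time identity says that $H(u,v)+H(v,u)=WR_{uv}$, where $R_{uv}$ is the effective resistance.

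\begin{lemma}\label{lem:param}
We have $\min_ud_u\ge\lambda_2^L/2$, $\ \tau\le d_{\max}/\lambda_2^L$, and $n+\tau\le4\thit$.
\end{lemma}
\begin{proof}
Every $f$ satisfies $f^TLf\ge\lambda_2^L|f-\bar f\one|_2^2$, where $\bar f$ is its ordinary average. Taking $f$ to be the indicator of $u$ gives $d_u\ge\lambda_2^L(1-1/n)$. If $\ip f\one=0$, then $\|f\|^2\le\|f-\bar f\one\|^2\le(d_{\max}/\lambda_2^L)f^TLf$, which is the second claim. The eigentime identity gives $\thit\ge\tau+(n-2)/2$. Since $\thit\ge1$, the third claim follows.
\end{proof}

\begin{lemma}\label{lem:residual}
Assume \eqref{eq:N} with $N\ge n$, and let $Lx=b$ with $x_n=0$. If every entry of $b-Lz$ has absolute value at most $N^{-4}$, then $|z_u-z_n-x_u|\le N^{-2}$ for all $u$.
\end{lemma}
\begin{proof}
Every vector $h$ satisfies
\begin{equation}\label{eq:osc}
|h_u-h_v|\le\sqrt2\,|h-\bar h\one|_2\le\sqrt2\,|Lh|_2/\lambda_2^L.
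\end{equation}
For $h=z-x$ the right side is at most $\sqrt{2n}\,N^{-3}\le N^{-2}$.
\end{proof}

\subsection{The Transfer Process}

\begin{definition}[Transfer step]\label{def:step}
Fix a precision $\theta>0$ and a step size $\alpha$. Node $u$ holds a value $y_u$, a snapshot value $z_u$, and the entry $r_u$ of the residual $r=b-Lz$. It rounds $d_u(y_u-z_u)$ up or down at random to a multiple $m_u$ of $\theta$, preserving the expectation. It sends $m_u$ to a neighbor $\nu(u)$, equal to $v$ with probability $w_{uv}/d_u$. All these choices are independent. It then replaces $y_u$ by
\[
y'_u=y_u+\frac\alpha{d_u}\Bigl(r_u-m_u+\sum_{v:\,\nu(v)=u}m_v\Bigr).
\]
\end{definition}

Let $x^*$ be the solution of $Lx^*=b$ with $\ip{x^*}\one=0$. Put $e=y-x^*$ and $e'=y'-x^*$.

\begin{lemma}\label{lem:step}
We always have $\ip{e'}\one=\ip e\one$. For random $y,z$ and any fixed vector $f$,
\begin{equation}\label{eq:step}
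\E\ip{e'}f^2\le\E\ip e{f-\alpha D^{-1}Lf}^2+2\alpha^2\Bigl(\max_u\frac{\E m_u^2}{d_u}\Bigr)f^TLf.
\end{equation}
\end{lemma}
\begin{proof}
By definition,
\[
\ip{e'}f=\ip ef+\alpha r^Tf+\alpha\sum_um_u(f_{\nu(u)}-f_u).
\]
Taking $f=\one$ gives the first claim, since $r^T\one=0$.

Condition on $y$ and $z$. The $u$th term of the sum has mean $(y_u-z_u)\sum_vw_{uv}(f_v-f_u)$, so the sum has mean $-(y-z)^TLf$. Also $r^Tf=(x^*-z)^TLf$. The snapshot cancels, and the conditional mean of $\ip{e'}f$ is
\[
\ip ef-\alpha e^TLf=\ip e{f-\alpha D^{-1}Lf}.
\]
The terms of the sum are conditionally independent, so the conditional variance is at most
\[
\alpha^2\sum_u\frac{\E[m_u^2\mid y,z]}{d_u}\sum_vw_{uv}(f_v-f_u)^2.
\]
Add the square of the conditional mean and take expectations.
\end{proof}

\section{Distributed Solver}\label{sec:solver}

In this section we assume the hypotheses of Theorem~\ref{thm:poly} and set $\theta=N^{-11}$. Lemma~\ref{lem:param} gives $1/(2N)\le d_u\le N$ and $\tau\le N^2$. We describe the solver, derive the theorem from a lemma about one phase, and then prove that lemma.

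\subsection{The Algorithm}

To \emph{flood} a message, each node that learns it forwards it to its neighbors, one per round. This informs everyone within $3n$ rounds, by a familiar count (see~\cite{FPRU}). A vertex is adjacent to at most three vertices of a shortest path, so the numbers of neighbors along such a path sum to at most $3n$.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{Algorithm} \alg, run by every node $u$.

\smallskip
Set $y_u=0$. In phase $k=1,2,\dots$ do the following.
\begin{enumerate}
\item \emph{Snapshot} ($n$ rounds). Let $z_u$ be $y_u$ rounded down to a multiple of $\theta$. Send $z_u$ to each neighbor in turn, and compute $r_u=(b-Lz)_u$.
\item \emph{Test} ($3n$ rounds). If $|r_u|>N^{-4}$, flood an alarm. If no alarm is raised, node $n$ floods $z_n$ in $3n$ further rounds, and $u$ returns $z_u-z_n$ and stops.
\item \emph{Transfer} ($n$ rounds). Let $\sigma=1/2$ if $k$ is odd and $\sigma=n^{-1/2}$ if $k$ is even. Perform $n$ transfer steps with $\alpha=\sigma/18$.
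\end{enumerate}}}
\medskip

The odd phases alone would give $O((n+\tau)\log n)$ rounds. The even phases remove the factor $\log n$ on rapidly mixing graphs.

\paragraph{Discussion about the model.}
Each node sends at most one message per round. Whenever a number $z_u$ or $m_u$ is formed, we clip it to $[-N^s,N^s]$, where $s$ is a constant chosen below. Every transmitted number is then a multiple of $\theta$ in this interval, and so has $O(\log n)$ bits. We will see that with high probability no clipping occurs.

\subsection{Overall Analysis}

We analyze the \emph{free run}, which neither clips nor stops. It agrees with the algorithm until the algorithm first does one of these things. In the free run $\ip e\one=0$ at all times, by Lemma~\ref{lem:step}. We measure the error by
\[
\Phi(e)=\max_{\|f\|=1}\E\ip ef^2,
\]
where $f$ ranges over deterministic vectors. Taking $f$ supported on one vertex gives
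\begin{equation}\label{eq:coord}
d_u\,\E e_u^2\le\Phi(e).
\end{equation}

\begin{lemma}\label{lem:phase}
Suppose that $\Phi(e)\le C$ at the start of a phase of the free run, where $C\ge4N\theta^2$. Then $\E m_u^2\le9Cd_u$ in every step of the phase, and at its end $\Phi(e)\le q(\sigma)C$, where
\[
q(\sigma)=\sigma+(1-\sigma)\frac{18\tau}{18\tau+\sigma n}\le1.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
\emph{Correctness.} Whenever the algorithm stops, its output is correct by Lemma~\ref{lem:residual}.

\emph{Time.} Among all solutions, $x^*$ has the least norm $\|\cdot\|$. So initially $\Phi(e)=\|x^*\|^2\le d_{\max}(|b|_2/\lambda_2^L)^2\le N^5$. By Lemma~\ref{lem:phase}, each phase multiplies this upper bound by $q(\sigma)$ until it reaches $4N\theta^2=4N^{-21}$. A total factor of $N^{-26}$ is enough. Now
\[
q(1/2)=1-\frac n{2n+72\tau},\qquad q(n^{-1/2})\le\frac{1+18\tau}{\sqrt n}.
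\]
If $\tau\le n^{1/4}$ and $n\ge19^8$, the second factor is at most $n^{-1/8}$, and $O(1)$ phases suffice. Otherwise $\log N=O(\log(2+\tau))$, and the first factor shows that $O((1+\tau/n)\log N)$ phases suffice. In both cases $\Phi(e)\le4N\theta^2$ after
\[
k=O\bigl((1+\tau/n)\log(2+\tau)\bigr)
\]
phases of $5n$ rounds each.

Consider the snapshot of phase $k+1$. By \eqref{eq:coord}, $\E e_u^2\le8N^2\theta^2$, so each $z_u-x^*_u$ has root mean square at most $4N\theta$. The absolute values in a row of $L$ sum to at most $2N$. Hence each entry of $r=L(x^*-z)$ has root mean square at most $8N^2\theta=8N^{-9}$. By Markov's inequality and a union bound, an alarm is raised with probability at most $64nN^{-10}\le N^{-3}$.

Up to this point $O(n^2k)=O(N^4)$ numbers $m_u$ and $z_u$ are formed. Each has second moment $O(N^6)$. For $m_u$ this is Lemma~\ref{lem:phase}. For $z_u$ it follows from \eqref{eq:coord} and $|z_u|\le|e_u|+|x^*_u|+\theta$. So one of them exceeds $N^s$ in absolute value with probability $O(N^{10-2s})$, which is at most $N^{-2}$ for a suitable constant $s$. The algorithm therefore stops by phase $k+1$, except with probability $N^{-3}+N^{-2}\le1/n$.
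\end{proof}

\subsection{Analyzing One Phase}

\begin{proof}[Proof of Lemma~\ref{lem:phase}]
Let $e^t$ be the error after $t$ transfer steps of the phase. We show by induction that
\[
\Phi(e^t)\le C_t:=\sigma C+(1-\sigma)(1-\alpha/\tau)^tC.
\]
This holds for $t=0$. Note that $\sigma C\le C_t\le C$, because $\alpha<1/2\le\tau$.

Assume the bound for $t$. Each of the two roundings moves a number by at most $\theta$, so the next message of $u$ satisfies
\[
|m_u|\le d_u|e^t_u|+d_u|e^0_u|+(d_u+1)\theta.
\]
The first two terms have second moment at most $Cd_u$, by \eqref{eq:coord}. So does the third, since $(d_u+1)^2/d_u\le3N+2\le4N$. Hence $\E m_u^2\le9Cd_u$.

Since $\ip{e^{t+1}}\one=0$, it suffices to test vectors $f$ with $\|f\|=1$ and $\ip f\one=0$. Using \eqref{eq:step} with \eqref{eq:jacobi}, then $18\alpha=\sigma$, and then \eqref{eq:gap}, we get
\begin{align*}
\E\ip{e^{t+1}}f^2&\le C_t(1-\alpha f^TLf)+18\alpha^2C\,f^TLf\\
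&=C_t-\alpha(C_t-\sigma C)f^TLf\\
&\le C_t-\frac\alpha\tau(C_t-\sigma C)=C_{t+1}.
\end{align*}
This completes the induction. Finally, $(1-\alpha/\tau)^n\le1/(1+n\alpha/\tau)$ gives $C_n\le q(\sigma)C$.
\end{proof}

\section{Extension to Arbitrary Weights and Accuracy}\label{sec:ext}

For polynomially bounded parameters, Theorem~\ref{thm:main} follows at once from Theorem~\ref{thm:poly} and Lemma~\ref{lem:param}. To cover all weights and all $\kappa,\epsilon$, we let the nodes find $N$ themselves. If $N$ turns out to be huge, then so is the permitted time, and brute force fits within it.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We count rounds. Rescale $w$ and $b$ so that $W=1$ and $B=n^c$; the nodes undo this scaling at the end. Relative errors, $\tau$, $\thit$ and $d_{\max}/\lambda_2^L$ are unchanged. The condition in (iii) becomes $x_id_i>\kappa$.

\emph{Choosing $N$.} Let $M$ be the first of $n,n^2,n^4,\dots$ such that $M\ge1/(\kappa\epsilon)$ and the edges of weight at least $1/M$ connect $V$. A candidate is tested in $6n$ rounds: the sink floods along these edges, and any node not reached floods an alarm in $G$. A Euclidean unit vector $f$ with sum zero has two entries differing by at least $n^{-1/2}$. Cauchy--Schwarz along a path of these edges between them gives $f^TLf\ge1/(n^2M)$. So \eqref{eq:N} holds with $N=n^{c+2}M$.

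\emph{Correctness.} Below, each node $i$ obtains $\tilde x_i$ with $|\tilde x_i-x_i|\le N^{-2}$. It outputs $\hat x_i=\max(\tilde x_i,N^{-2})$ if $i<n$, and the sink outputs $0$. This gives (i) and (ii). If $x_id_i>\kappa$, then $x_i>\kappa$, and so $N^{-2}\le\kappa\epsilon<\epsilon x_i<x_i/2$. Thus $\hat x_i=\tilde x_i$, and (iii) holds.

\emph{Time.} Let $\ell\ge1$ be the absolute constant specified below. If $M\le n^{8\ell}$, then finding $M$ took $O(n)$ rounds, and the nodes run \alg. By Theorem~\ref{thm:poly} and Lemma~\ref{lem:param}, with probability at least $1-1/n$ it takes $O(\thit\log(2+d_{\max}/\lambda_2^L))$ rounds, as required.

Suppose instead that $M>n^{8\ell}$. The candidate $\sqrt M$ was rejected, so either $1/(\kappa\epsilon)>\sqrt M$, or some cut has total weight at most $n^2/(4\sqrt M)$. In the latter case, vertices on opposite sides have effective resistance at least $4\sqrt M/n^2$, and the commute-time identity gives $\thit\ge2\sqrt M/n^2$. Either way, $\thit+1/(\kappa\epsilon)\ge M^{1/4}$.

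Now round the weights up, and the $b_i$ with $i<n$ down, to multiples of $\theta=N^{-11}$. Send them to the sink along the tree formed by its flood. The sink solves the resulting system $L'x'=b'$, with $b'_n=-\sum_{i<n}b'_i$ and $x'_n=0$, by exact Gaussian elimination, which has polynomial bit complexity~\cite{Edm}. It sends each node $u$ the value $\tilde x_u$ obtained by rounding $x'_u$ down to a multiple of $\theta$. Even at one message or one bit operation per round, all this and the search for $M$ take $O((n\log N)^\ell)$ rounds for an absolute constant $\ell$. That is $O(M^{1/8}\log^\ell M)=O(M^{1/4})$, within the permitted number.

It remains to check the accuracy in this case. Raising weights does not lower $\lambda_2^L$, and $|b'|_1\le N$. So \eqref{eq:osc}, applied to $L'$, gives $|x'_u-x'_v|\le2N^2$. Every entry of
\[
b-L\tilde x=(b-b')+(L'-L)x'+L(x'-\tilde x)
\]
is therefore at most $(n+2nN^2+1)\theta\le N^{-4}$ in absolute value, and Lemma~\ref{lem:residual} applies.
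\end{proof}

Finally, we show that the threshold in (iii) must take account of the scale of $b$.

\begin{proposition}\label{prop:scale}
Fix $\kappa\in(0,1)$ and $\epsilon\in(0,1/2)$. No GP-CONGEST algorithm can, for every graph and every one-sink $b$, achieve relative error $\epsilon$ at all nodes with $x_id_i>\kappa(1+\epsilon)$, with probability at least $1/2$, within a time bound independent of $b$. This holds even if all nodes know $G$ and $B$.
\end{proposition}
\begin{proof}
Take the unweighted path with vertices $1,2,4,3$ in this order, where $4$ is the sink. Let $B=4^{J+1}$, and for $1\le j\le J$ let $b=(4^j,0,B-4^j,-B)$. Then $x_2=4^j$, so node $2$ is above the threshold. Its own input does not depend on $j$, and it receives a number of bits bounded independently of $J$. Once its random choices are fixed, it thus has at most $S$ possible outputs, with $S$ independent of $J$. Each output is correct for at most one $j$. So for some $j$ the success probability is at most $S/J$, which tends to $0$ as $J$ grows.
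\end{proof}

\section{Conclusion and Future Work}\label{sec:conc}

The hitting-time bound comes from two facts. A random transfer step contracts the error at the rate of Jacobi iteration, up to a constant, as long as the snapshot is refreshed. The hitting time is large enough to pay for both the relaxation time and the snapshots. Two questions remain. One is whether a deterministic solver can match Theorem~\ref{thm:poly} with one message per node per round. The other is whether a similar number of rounds can give relative accuracy at exponentially small coordinates when the input numbers have $O(\log n)$ bits.

\end{document}
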